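# Sharp Bounds on Reward Collapse in Aligning Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model that fits ranked completions almost optimally gives almost the same rewards to every prompt. Song, Cai, Lee and Su proved this *reward collapse* for strongly concave utility functions, with a bound governed by the least curvature of the utility. We show that strong concavity is unnecessary. For every continuous, nondecreasing, nonconstant concave utility, the mean deviation of the rewards is governed by a single integral of the utility. Above an explicit discretization threshold, our upper and lower bounds agree up to an absolute constant. We also give a necessary and sufficient condition for all the rewards to collapse uniformly. For the log-sigmoid utility at scale $L\ge2$, we determine the worst-case deviation up to absolute constants, for every number $n\ge3$ of completions and every optimization error. When $L\le n$, this replaces the exponential dependence on $L$ in the earlier bound by the optimal polynomial one.

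## 1 Introduction

Reinforcement learning from human feedback steers a language model with a reward model, which is usually fitted to rankings of several completions of each prompt [2, 3]. A ranking does not record how far apart the completions are. Song, Cai, Lee and Su [1] identified a consequence of this: near the optimum of the training objective, the reward of a completion depends essentially on its rank alone. Their main theorem assumes that the utility function is $\mu$-strongly concave. It shows that an optimization error $\delta$ leaves the $n$ rewards of each prompt within $\sqrt{2\delta/(\mu n)}$ of a fixed profile, up to a shift.

The parameter $\mu$ limits what this theorem explains. It vanishes for the hinge utility, and for the linear utility that [1] recommends for closed-ended prompts. For the standard log-sigmoid utility it is exponentially small in the range of the logits. One might therefore hope to escape collapse by flattening the utility or by widening the range.

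Our first contribution is a collapse theorem that needs no lower bound on curvature. We replace $\mu$ by the integral $A=2\int_0^1(U(1)-U(z))\,dz$ and prove, separately for each utility $U$, that $A$ determines the mean deviation up to an absolute constant. We then characterize the utilities for which the uniform conclusion of [1] holds. Our second contribution is the exact order of the uniform deviation for the log-sigmoid utility. It has three regimes, which meet when the range is of order $\sqrt n$ and of order $n$.

The objective is the energy of repelling particles on an interval, and the closest mathematical work uses that language. Gatheral, Schied and Slynko [4] proved existence and uniqueness for the continuum problem with a convex decreasing kernel. Convergence of discrete minimizers is classical [5], and Kimura and van Meurs [6] obtained rates for kernels with a prescribed singularity. Shu and Wang [7] and Shu [8] proved Wasserstein stability of near-minimizers for Riesz kernels on the torus, with constants depending on the kernel. Van Meurs, Muntean and Peletier [9] studied continuum limits in which the interaction range varies with $n$. We know of no earlier two-sided estimate that is uniform over kernels and over $n$.

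Our general bounds use two classical ideas. One is Pólya's representation of a convex kernel as a mixture of triangles [10]. The other is rounding with a common random shift, which comes from systematic sampling [11] and underlies convex extension in discrete convex analysis [12].

## 2 What Controls Reward Collapse

### 2.1 Reward modeling

We work in the model of [1]. Each prompt $x$ in a dataset $\mathcal D$ has $n\ge2$ completions $y_1,\dots,y_n$, listed from best to worst. A reward model $R_\theta$ gives the prompt a vector $r\in[0,1]^n$ with $r_i=R_\theta(x,y_i)$. Training maximizes the sum over prompts of
$$S(r)=\sum_{i<j}U(r_i-r_j).$$

We call $U:[-1,1]\to[-\infty,\infty)$ *admissible* if it is nondecreasing, is finite, concave and nonconstant on $(0,1]$, and satisfies $U(0)=U(0+)$. We call it *regular* if in addition $U(0)>-\infty$. Concavity is not required on the negative axis.

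Let $r^\downarrow$ be the nonincreasing rearrangement of $r$. Then $S(r)\le S(r^\downarrow)$, and $S$ is upper semicontinuous on nonincreasing vectors, so $S$ attains a finite maximum $M$. Raising $r_1$ or lowering $r_n$ cannot decrease $S$. We may therefore fix a maximizer $\hat r$ with
$$1=\hat r_1\ge\dots\ge\hat r_n=0.$$
Our results hold for any such choice. Define the *deficit* $\Delta(r)=M-S(r)$ and the worst-case deviations
$$\omega_1(\delta)=\sup_{\Delta(r)\le\delta}\frac1n\|r-\hat r\|_1,\qquad \omega_\infty(\delta)=\sup_{\Delta(r)\le\delta}\|r-\hat r\|_\infty .$$
If the overall utility is at least $|\mathcal D|M-\delta$, every prompt has deficit at most $\delta$. An interpolating model can give any vector to one prompt and $\hat r$ to the others, so these are the best possible guarantees.

In this notation, [1, Theorem 1] states that for $U$ strictly increasing and $\mu$-strongly concave,
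$$\min_{c\in\mathbb R}\max_i|r_i-\hat r_i-c|\le\sqrt{\frac{2\Delta(r)}{\mu n}}. \tag{1}$$
Since $r_1-\hat r_1\le0\le r_n-\hat r_n$, the left side lies between $\frac12\|r-\hat r\|_\infty$ and $\|r-\hat r\|_\infty$. We omit the shift $c$ from now on.

### 2.2 Collapse without curvature

For regular $U$, set
$$A=2\int_0^1\big(U(1)-U(z)\big)\,dz>0,\qquad \tau_n=n\big(U(1/n)-U(0)\big).$$
We always have $\tau_n=o(n)$, and $\tau_n\le U'(0+)$. For comparison, $S$ is a sum of $\binom n2$ terms.

**Theorem 1 (Reward collapse).** *Let $U$ be regular and $n\ge2$.*

*(a) Let $g=\max_i(\hat r_i-\hat r_{i+1})$. Every $r\in[0,1]^n$ satisfies*
$$\frac1n\|r-\hat r\|_1\le\frac1n\sqrt{\frac{6\Delta(r)+4\tau_n}{A}},\qquad \|r-\hat r\|_\infty\le\sqrt{\frac{g\,(3\Delta(r)+2\tau_n)}{A}}.$$

*(b) For every $\delta\ge\tau_n$,*
$$\frac16\min\Big\{1,\sqrt{\frac{\delta}{An^2}}\Big\}\le\omega_1(\delta)\le\sqrt{10}\,\min\Big\{1,\sqrt{\frac{\delta}{An^2}}\Big\}.$$

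If $U$ is $\mu$-strongly concave, then $U'(z)\ge\mu(1-z)$, so $A=2\int_0^1zU'(z)\,dz\ge\mu/3$. As Section 3 shows, $A$ can be exponentially larger than $\mu$. The squares of the bounds in (a) are affine in the deficit, so they can be averaged over prompts when only the average deficit is small.

A small mean deviation still allows a few rewards to move far. Say that $U$ *collapses uniformly* if for each $\epsilon>0$ there is $\kappa>0$ such that $\omega_\infty(\kappa n)\le\epsilon$ for all large $n$. By (1), strong concavity is sufficient for this.

To state the exact condition, let $Z$ be the set of $a\in(0,1)$ such that $U$ is not affine on any neighborhood of $a$. Let $\Gamma$ be the set of points reachable from $\{0,1\}$ by finitely many steps $\pm a$, with $a\in Z$, without leaving $[0,1]$.

**Theorem 2 (Uniform collapse).** *A regular utility collapses uniformly if and only if $\Gamma$ is dense in $[0,1]$. If $\Gamma$ is not dense, there are $C,\epsilon>0$ such that $\omega_\infty(C\tau_n)\ge\epsilon$ for all large $n$.*

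In particular, $U$ collapses uniformly whenever it is not affine on any interval $[0,b]$, because $Z$ then contains arbitrarily small steps.

**Remark 2.1.** For piecewise linear utilities the criterion is arithmetic. If there are finitely many kinks in $(0,1)$ and all are rational, then $\Gamma$ is finite and uniform collapse fails. Two kinks $a,b$ with $a+b\le1$ and $a/b$ irrational suffice for uniform collapse. Indeed, the steps $+a$ and $-b$ realize an irrational rotation of $[0,a+b)$, and further steps $+a$ spread its dense orbit over $[0,1]$.

## 3 Classes of utility functions

We now consider particular utilities. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only.

**Class 1: log-sigmoid utilities.** Let $\sigma(z)=1/(1+e^{-z})$ and $U(z)=\log\sigma(Lz)$. This is the Bradley–Terry objective with logits in $[0,L]$. Here $\mu\le L^2e^{-L}$, so the right side of (1) is at least $e^{L/2}L^{-1}\sqrt{2\Delta(r)/n}$. In contrast,
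$$A=\frac2L\int_0^L\frac{y\,dy}{1+e^y}\sim\frac{\pi^2}{6L}\quad(L\to\infty),\qquad\tau_n\le\frac L2.$$
For this class we determine the uniform deviation with no threshold on $\delta$.

**Theorem 3.** *Let $U(z)=\log\sigma(Lz)$. For all $L\ge2$, $n\ge3$ and $\delta\ge0$, we have $\omega_\infty(\delta)\asymp\min\{1,\rho\}$, where*
$$\rho=\begin{cases}\sqrt{\dfrac{\delta}{nL}}, & L\le\sqrt n,\\[3mm] \dfrac{\sqrt{\delta L}}{n}, & \sqrt n<L\le n,\\[3mm] \dfrac nL\log\Big(1+\sqrt{\dfrac{\delta\,e^{L/(n-1)}}{n}}\Big), & L>n.\end{cases}$$

Thus (1) has the right order when $L$ is fixed, but no exponential factor is needed until $L$ exceeds $n$. At a given deficit, the order of the deviation decreases as the range widens, up to $L=\sqrt n$.

**Class 2: linear and hinge utilities.** Let $U(z)=\min\{z,1/K\}$ for an integer $K\ge1$, so that $K=1$ is the linear utility. Then $\mu=0$, $A=K^{-2}$, and $\tau_n=1$ for $n\ge K$. The rewards collapse in mean by Theorem 1, but not uniformly by Theorem 2. Theorem 1(a) gives $\omega_1(0)\le2K/n$. Appendix B shows that $\omega_1(0)\ge K/(8n)$ for infinitely many $n$. Hence the term $\tau_n$ cannot be removed, and its order is right for every $K$.

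**Class 3: singular utilities.** The functions $\log z$ and $-z^{-\gamma}$ with $\gamma>0$, set to $-\infty$ for $z\le0$, are admissible but not regular. The next result covers them and uses only the left derivative $U'(1)$.

**Theorem 4.** *Let $U$ be admissible and concave on $[-1,1]$, with $U'(1)>0$. For every $r$ and all $i<j$,*
$$\max\{r_j-\hat r_i,\ \hat r_j-r_i\}\le\frac{\Delta(r)}{2(j-i)\,U'(1)}.$$
*The constant $2$ cannot be increased, for any value of $j-i$.*

So a reward can pass the optimal reward of a neighboring rank only by an amount linear in the deficit.

### 3.1 Asymptotics

For regular $U$, there is a unique probability measure $\nu^*$ on $[0,1]$ that maximizes $\iint U(|s-t|)\,\nu(ds)\nu(dt)$; see [4] or Lemma 4.5. Let $F^*$ be its distribution function, and let $F_r$ be the empirical distribution function of $r$.

**Theorem 5.** *For regular $U$, every $n\ge2$ and every $r\in[0,1]^n$,*
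$$\int_0^1\big(F_r(s)-F^*(s)\big)^2ds\le\frac{2\Delta(r)+\tau_n}{An^2}.$$

The convergence theorem [1, Theorem 5] treats exact maximizers of strongly concave utilities and gives no rate. Theorem 5 gives the rate $1/n$ in $L^2$ for exact maximizers whenever $U'(0+)<\infty$. It also compares prompts with different numbers of completions, since $F^*$ does not depend on $n$.

## 4 Proofs

The proof of (1) in [1] uses concavity of $S$ in the rewards. We instead use convexity in the *number of rewards that fall in a window*. We develop this first and apply it to Theorems 4, 5, 1 and 2. Theorem 3 needs a separate argument and comes last. We assume throughout that $\Delta(r)<\infty$, since the upper bounds are trivial otherwise.

Let $U$ be admissible and put $\ell(z)=U(1)-U(z)$ for $z\in[0,1]$. Let $m$ be the measure on $(0,1]$ for which $m([a,1])$ is the left derivative of $U$ at $a$. By Tonelli's theorem,
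$$\ell(z)=\int(a-z)_+\,m(da),$$
and, for regular $U$,
$$A=\int a^2\,m(da),\qquad\tau_n=\int\min\{1,na\}\,m(da). \tag{2}$$

For a probability measure $\nu$ on $[0,1]$ with distribution function $F_\nu$, define the window mass and the energy
$$N_\nu(s,a)=n\,\nu\big((s,s+a]\big),\qquad I(\nu)=\iint\ell(|s-t|)\,\nu(ds)\nu(dt).$$
We write $\nu_r$ for the empirical measure of $r$, and abbreviate
$$N_r=N_{\nu_r},\qquad\langle f\rangle=\int\!\!\int_{\mathbb R}f(s,a)\,ds\,m(da).$$
Two points at distance $z$ share the window $(s,s+a]$ for a set of $s$ of length $(a-z)_+$. Hence
$$H(r):=\sum_{i<j}\ell(|r_i-r_j|)=\Big\langle\binom{N_r}2\Big\rangle,\qquad n^2I(\nu)=\langle N_\nu^2\rangle. \tag{3}$$
Also $\Delta(r^\downarrow)=H(r)-H(\hat r)$, and
$$\Delta(r)=\Delta(r^\downarrow)+\sum_{i<j:\ r_i<r_j}\big[U(r_j-r_i)-U(r_i-r_j)\big]. \tag{4}$$
For regular $U$ we have $2H(r)=n^2I(\nu_r)-n\ell(0)$, and so
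$$\Delta(r^\downarrow)=\frac{n^2}2\big(I(\nu_r)-I(\nu_{\hat r})\big). \tag{5}$$

### 4.1 Proofs of Theorems 1(a) and 4

Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(k)=\binom k2$ at the integers. Given $\nu$, let $r^\nu$ be the nonincreasing vector whose $j$th smallest entry is $n\int_{(j-1)/n}^{j/n}F_\nu^{-1}(v)\,dv$, where $F_\nu^{-1}$ is the quantile function. The mean of $r^\nu$ equals the mean of $\nu$.

**Lemma 4.1.** *We have $H(r^\nu)\le\langle\varphi(N_\nu)\rangle$. If $U$ is regular, then $I(\nu_{r^\nu})\le I(\nu)+\tau_n/n^2$.*

*Proof.* Let $\xi$ be uniform on $(0,1)$. Let $r(\xi)$ list the points $F_\nu^{-1}((j-\xi)/n)$, $1\le j\le n$, in nonincreasing order. Exactly $\lfloor nF_\nu(s)+\xi\rfloor$ of them are at most $s$. Thus $N_{r(\xi)}$ takes values in $\{\lfloor N_\nu\rfloor,\lceil N_\nu\rceil\}$ and has mean $N_\nu$. By (3), $\mathbb E H(r(\xi))=\langle\varphi(N_\nu)\rangle$. Since $r^\nu=\mathbb E\,r(\xi)$ and $H$ is convex on nonincreasing vectors, the first claim follows from Jensen's inequality.

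If $y$ has fractional part $\{y\}$, then
$$\varphi(y)-\tfrac12y(y-1)=\tfrac12\{y\}(1-\{y\})\le\min\{\tfrac18,\tfrac y2\}.$$
The function $N_\nu(\cdot,a)$ has integral $na$ and vanishes outside an interval of length $2$. By (2) and (3), it follows that $2H(r^\nu)\le n^2I(\nu)-n\ell(0)+\tau_n$. This is the second claim. ∎

The next inequality is the main step. It holds at every $n$ and has no error term.

**Lemma 4.2.** *For admissible $U$ and every $r$,*
$$\Big\langle\binom{|N_r-N_{\hat r}|}{2}\Big\rangle\le\Delta(r^\downarrow).$$

*Proof.* Let $q$ and $q+k$ be nonnegative integers, and let $t\ge0$ satisfy $t|k|\le1$. The slope of $\varphi$ is $q$ just to the right of $q$ and, if $q\ge1$, it is $q-1$ just to the left. Checking the two signs of $k$ gives
$$\varphi(q+tk)+t\binom{|k|}2=(1-t)\varphi(q)+t\varphi(q+k).$$
Take $t=1/n$, $q=N_{\hat r}$ and $k=N_r-N_{\hat r}$. Then $q+tk=N_\nu$ for $\nu=(1-t)\nu_{\hat r}+t\nu_r$. All terms are nonnegative, so we may integrate:
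$$\langle\varphi(N_\nu)\rangle+t\Big\langle\binom{|k|}2\Big\rangle=H(\hat r)+t\,\Delta(r^\downarrow).$$
By Lemma 4.1 and the optimality of $\hat r$, the first term is at least $H(r^\nu)\ge H(\hat r)$. ∎

Two elementary lemmas convert window counts into individual rewards. They are proved in Appendices A.1 and A.2.

**Lemma 4.3.** *If $f\in L^2(\mathbb R)$ vanishes outside $[0,1)$ and $0<a\le1$, then $\|f(\cdot+a)-f\|_2\ge a\|f\|_2$.*

Put $u=r-\hat r$ and $D=n(F_r-F_{\hat r})$, and define
$$V=\sum_{i<j}(r_j-r_i)_+,\qquad X=\sum_{i<j}\big[(r_j-\hat r_i)_++(\hat r_j-r_i)_+\big].$$

**Lemma 4.4.** *We have*
$$\tfrac12\|u\|_1^2\le\|u\|_1+2X=\|D\|_2^2+2V,\qquad X\le V+\int_0^1\binom{|D(s)|}2ds.$$

*Proof of Theorem 1(a).* Let $k(s,a)=N_r-N_{\hat r}=D(s+a)-D(s)$. Every integer $k$ satisfies $k^2\le3\binom{|k|}2+\mathbf 1_{k\ne0}$. For fixed $a$, the set $\{s:k\neq0\}$ has length at most $\min\{2,2na\}$, because such a window contains an entry of $r$ or of $\hat r$. Lemmas 4.3 and 4.2, together with (2), give
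$$A\|D\|_2^2\le\langle k^2\rangle\le3\Delta(r^\downarrow)+2\tau_n.$$
For $d\in[0,1]$,
$$U(d)-U(-d)\ge U(d)-U(0)=\int\min\{a,d\}\,m(da)\ge Ad.$$
So (4) gives $AV\le\Delta(r)-\Delta(r^\downarrow)$. By Lemma 4.4,
$$\tfrac12\|u\|_1^2\le\|u\|_1+2X\le\frac{3\Delta(r)+2\tau_n}{A}. \tag{6}$$
This proves the first bound.

For the second, suppose $u_j=t>0$. Then $r_j-\hat r_{j-k}\ge t-kg$ for $1\le k<j$, and $t\le1-\hat r_j\le(j-1)g$. The trapezoidal rule overestimates the integral of a convex function, so
$$\|u\|_1+2X\ge t+2\sum_{k\ge1}(t-kg)_+\ge2\int_0^\infty(t-yg)_+\,dy=\frac{t^2}g.$$
The case $u_j<0$ is symmetric, and (6) completes the proof. ∎

*Proof of Theorem 4.* Keep only the atom $m(\{1\})=U'(1)$ in Lemma 4.2. Since $D$ vanishes outside $[0,1)$, this gives
$$2U'(1)\int_0^1\binom{|D(s)|}2ds\le\Delta(r^\downarrow).$$
Concavity on $[-1,1]$ and (4) give $2U'(1)V\le\Delta(r)-\Delta(r^\downarrow)$. By Lemma 4.4, $2U'(1)X\le\Delta(r)$. As $\hat r$ is nonincreasing,
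$$X\ge\sum_{k=i}^{j-1}(r_j-\hat r_k)_+\ge(j-i)(r_j-\hat r_i),$$
and likewise $X\ge(j-i)(\hat r_j-r_i)$.

For sharpness, take $U(z)=z$ and $n=2i-1$, so that $S(r)=\sum_k2(i-k)r_k$. One maximizer has $\hat r_k=1$ for $k<i$ and $\hat r_k=0$ for $k\ge i$. Raising its $j$th entry to $\epsilon$, where $j>i$, costs exactly $2(j-i)\epsilon$. ∎

### 4.2 Proofs of Theorems 5 and 1(b)

In this subsection and the next, $U$ is regular. In the following lemma, uniqueness and the constancy of the potential are known from [4]. Appendix A.3 contains a short proof of the whole statement.

**Lemma 4.5.** *The energy $I$ has a unique minimizer $\nu^*$. Its potential $\Phi(s)=\int\ell(|s-t|)\,\nu^*(dt)$ equals $I^*:=I(\nu^*)$ on all of $[0,1]$. Every probability measure $\nu$ on $[0,1]$ satisfies $I(\nu)-I^*\ge A\|F_\nu-F^*\|_2^2$.*

*Proof of Theorem 5.* The optimality of $\hat r$ and Lemma 4.1, applied to $\nu^*$, give $I(\nu_{\hat r})\le I^*+\tau_n/n^2$. By (4) and (5), $I(\nu_r)-I^*\le(2\Delta(r)+\tau_n)/n^2$. Now apply Lemma 4.5. ∎

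The lower bounds come from rounding a perturbation of $\nu^*$. Let $\nu=(1-t)\nu^*+t\pi$, where $\pi$ is a probability measure on $[0,1]$ and $0\le t\le1$. Since $\Phi$ is constant, $I(\nu)-I^*=t^2(I(\pi)-I^*)$. Using (5), Lemma 4.1 and $I(\nu_{\hat r})\ge I^*\ge0$, we obtain
$$\Delta(r^\nu)\le\tfrac12n^2t^2I(\pi)+\tfrac12\tau_n. \tag{7}$$

*Proof of Theorem 1(b).* The upper bound follows from (a) and $\omega_1\le1$.

For the lower bound, let $\pi$ be uniform on $[0,\frac12]$ or on $[\frac12,1]$. The distance between two independent samples from $\pi$ has density at most $4$, so $I(\pi)\le2A$. Take $t=\min\{1,\sqrt{\delta/(2An^2)}\}$. By (7), both choices of $\pi$ give vectors with deficit at most $\delta$. Their means differ by $t/2$, so one of the means differs from that of $\hat r$ by at least $t/4$. Hence $\omega_1(\delta)\ge t/4$, and the claim follows from $4\sqrt2<6$. ∎

### 4.3 Proof of Theorem 2

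The set $\Gamma$ enters through the following lemma, proved in Appendix A.4.

**Lemma 4.6.** *The support of $\nu^*$ is the closure of $\Gamma$.*

*Proof of Theorem 2.* Suppose $\Gamma$ is dense, and fix $\epsilon\in(0,1)$. Partition $[0,1]$ into finitely many intervals of length at most $\epsilon/4$. By Lemma 4.6, their interiors all have $\nu^*$-mass greater than some $\eta>0$. By Theorem 5, $\nu_{\hat r}\to\nu^*$ weakly. So for large $n$, every open subinterval of $[0,1]$ of length $\epsilon/2$ contains at least $\eta n$ entries of $\hat r$.

If $r_j-\hat r_j>\epsilon$, apply this to $(\hat r_j,\hat r_j+\epsilon/2)$. Each entry $\hat r_i$ in that interval has $i<j$ and contributes at least $\epsilon/2$ to $X$. The case $r_j-\hat r_j<-\epsilon$ is symmetric. By (6), $\|r-\hat r\|_\infty>\epsilon$ therefore forces
$$3\Delta(r)+2\tau_n\ge A\eta\epsilon n.$$
Since $\tau_n=o(n)$, the choice $\kappa=A\eta\epsilon/4$ proves uniform collapse.

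Now suppose $\Gamma$ is not dense, and let $(\alpha,\beta)$ be a component of $[0,1]\setminus\overline\Gamma$. Then $F^*$ equals a constant $q$ on $[\alpha,\beta)$. We have $0<q<1$, because $0$ and $1$ belong to the support. For large $n$, put $j=\lceil nq\rceil$ and $t=1/(n\min\{q,1-q\})$. Let $\nu=(1-t)\nu^*+t\pi$.

If $\pi$ is the point mass at $0$, then $F_\nu(\alpha)\ge q+1/n\ge j/n$. So the $j$th smallest entry of $r^\nu$ is at most $\alpha$. If $\pi$ is the point mass at $1$, then $F_\nu(s)\le q-1/n\le(j-1)/n$ for $s<\beta$. So that entry is at least $\beta$.

In both cases $I(\pi)=\ell(0)\le\tau_n$, and (7) bounds the deficit by $C\tau_n$ with $C$ independent of $n$. One of the two vectors is at uniform distance at least $(\beta-\alpha)/2$ from $\hat r$. As $\tau_n=o(n)$, uniform collapse fails. ∎

### 4.4 Proof of Theorem 3

We rescale and reverse the order by setting $z_i=Lr_{n+1-i}$. Then $-S(r)$ becomes
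$$E(z)=\sum_{i<j}\lambda(z_j-z_i),\qquad\lambda(y)=\log(1+e^{-y}),\qquad z\in[0,L]^n.$$
Let $p$ correspond to $\hat r$, so that $0=p_1\le\dots\le p_n=L$. By strict convexity, two minimizers differ by a constant, and strict monotonicity fixes their endpoints. Thus $p$ is unique and is invariant under the reflection $z_i\mapsto L-z_{n+1-i}$, as observed in [1].

Put $h=L/(n-1)$ and $\Omega=L\,\omega_\infty(\delta)$. We prove that
$$\Omega\asymp\min\big\{L,\sqrt{\delta(h+Lh^2)}\big\}\qquad\text{if }h\le8, \tag{8}$$
$$\Omega\asymp\min\big\{L,\ n\log\big(1+\sqrt{\delta e^h/n}\big)\big\}\qquad\text{if }h>8. \tag{9}$$
These imply the theorem. If $L\le n$, then (8) applies with $h\asymp L/n$. If $L>n$ and $h\le8$, both right sides are of order $L\min\{1,\sqrt{\delta/n}\}$.

The function $w=\lambda''=\sigma'$ satisfies
$$\tfrac14e^{-|y|}\le w(y)\le e^{-|y|},\qquad w(y+d)\ge e^{-|d|}w(y).$$
We need the following description of $p$, proved in Appendix A.5.

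**Lemma 4.7.** *Let $b=\#\{i:p_i=L\}$ and $W(s)=\sum_jw(s-p_j)$.*

*(a) If $h\le8$, then $p_{i+1}-p_i\lesssim h$ for all $i$, $b\asymp1/h$, and $W\lesssim1/h$ on $[0,L]$. In particular, each interval of length one contains $\lesssim1/h$ entries of $p$.*

*(b) If $h>8$, then $|p_{i+1}-p_i-h|\le3$ for all $i$.*

In this subsection write $u=z-p$ and $\Delta=E(z)-E(p)$. Taylor's formula gives
$$\Delta=\nabla E(p)\cdot u+\sum_{i<j}B(p_j-p_i,\,u_i-u_j),\qquad B(d,s)=\int_0^s(s-y)\,w(d-y)\,dy\ge0. \tag{10}$$
By optimality, the gradient term is nonnegative. It is zero if $u_i=0$ whenever $p_i\in\{0,L\}$.

Let $\psi(s)=B(0,s_+)=\log\cosh(s_+/2)$. This function is convex and nondecreasing, and $\psi(s)\asymp\min\{s^2,s\}$ for $s\ge0$. For $d\ge0$,
$$\max\{e^{-d}\psi(s),\ \psi(s-d)\}\le B(d,s)\le\tfrac12s^2e^{|s|-d}. \tag{11}$$
The bound $\psi(s-d)$ comes from restricting the integral to $y\ge d$ when $s\ge d$. The other two follow from the bounds on $w$.

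For the upper bounds on $\Omega$, reflection lets us assume that $t:=\|u\|_\infty=u_k>0$. Note that $t\le L-p_k$.

*Upper bound in (8).* Divide the indices, starting from the top, into consecutive blocks $I_0,I_1,\dots$ of size $b$. There are $J=\lfloor n/b\rfloor\asymp L$ complete blocks and possibly one incomplete block. By Lemma 4.7, there is an absolute constant $C\ge1$ such that
$$0\le p_j-p_i\le Cq\qquad\text{for }i\in I_a,\ j\in I_{a-q},\ q\ge1.$$
Let $v_a$ be the mean of $u$ on the complete block $I_a$. Since $p=L$ on $I_0$, we have $v_0\le0$.

Suppose first that $v_a\ge t/2$ for some complete block. Keep only the pairs from adjacent blocks in (10). Then (11) and two applications of Jensen's inequality give
$$\Delta\ge e^{-C}b^2\sum_{c=1}^a\psi(v_c-v_{c-1})\ge e^{-C}b^2J\,\psi\Big(\frac t{2J}\Big)\gtrsim\frac{t^2}{Lh^2}.$$
In the middle step we padded the sum with zeros to $J$ terms. In the last step we used $t\le L\lesssim J$.

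Suppose instead that every complete block has mean below $t/2$. Let $k\in I_a$, where $a\ge1$ because $p_k<L$. For $1\le q\le a$, (11) and Jensen's inequality give
$$\sum_{j\in I_{a-q}}B(p_j-p_k,\,t-u_j)\ge b\max\{e^{-Cq}\psi(t/2),\ \psi(t/2-Cq)\}.$$
If $t\le4C$, the term $q=1$ gives $\Delta\gtrsim bt^2$. If $t>4C$, then $t\le L-p_k\le Ca$, so every integer $1\le q\le t/(4C)$ is allowed. There are at least $t/(8C)$ of them, and each contributes at least $b\psi(t/4)\gtrsim bt$. Either way, $\Delta\gtrsim t^2/h$.

Together the two cases give $t^2\lesssim\Delta(h+Lh^2)$.

*Lower bound in (8).* Some entry of $p$ lies in $(0,L)$. Otherwise, by symmetry, $n\ge4$ is even and $n/2$ entries lie at each endpoint. The condition $\partial_{n/2}E(p)\ge0$ would then give $\sigma(-L)\ge\frac12-\frac1n\ge\frac14$, which is false for $L\ge2$.

By symmetry, choose $k$ with $0<p_k\le L/2$. We have $\partial_kE(p)=0$. As the $k$th coordinate varies alone, the second derivative of $E$ is at most $\max_{[0,L]}W\lesssim1/h$. Raising $p_k$ by $t\le L/2$ therefore costs $\lesssim t^2/h$, so
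$$\Omega\gtrsim\min\{L,\sqrt{\delta h}\}.$$
If $n$ is below any fixed absolute constant, then $Lh^2\lesssim h$ and this suffices.

For larger $n$, Lemma 4.7 places an entry of $p$ in $[L/4,3L/4]$. Take $u_i=\theta\min\{p_i,L-p_i\}$ with $0\le\theta\le\frac12$. This perturbation is feasible, its gradient term vanishes, and $|u_i-u_j|\le\theta|p_i-p_j|$. By (11) and the bound on unit intervals,
$$\Delta\le\frac{\theta^2}2\sum_{i<j}(p_j-p_i)^2e^{-(p_j-p_i)/2}\lesssim\frac{\theta^2n}h.$$
Since $\|u\|_\infty\ge\theta L/4$ and $L\asymp nh$, we obtain $\Omega\gtrsim\min\{L,\sqrt{\delta Lh^2}\}$.

*Upper bound in (9).* Keep only adjacent indices in (10). By Lemma 4.7(b),
$$B(p_{i+1}-p_i,s)\ge e^{-3}B(h,s_+),$$
and the right side is convex and nondecreasing in $s$. Also $\sum_{i=k}^{n-1}(u_i-u_{i+1})=t-u_n\ge t$. Put $s=t/(n-1)\le h$. Padding with zeros and applying Jensen's inequality gives
$$\Delta\ge e^{-3}(n-1)B(h,s)\gtrsim ne^{-h}(e^s-1-s)\ge ne^{-h}(e^{s/2}-1)^2.$$
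Solving for $s$ proves the upper bound, since $\log(1+Cy)\le C\log(1+y)$ for $C\ge1$ and $y\ge0$.

*Lower bound in (9).* Take $u_i=s\min\{i-1,n-i\}$ with $0\le s\le h/2$. The gaps of $p$ are at least $h-3\ge s+1$. So $p+u$ is increasing with endpoints $0$ and $L$, and the gradient term vanishes. Grouping pairs by $q=j-i$ and using (11),
$$\Delta\le\frac{ns^2}2\sum_{q\ge1}q^2e^{-q(h-3-s)}\lesssim ns^2e^{s-h}\le ne^{-h}(e^s-1)^2.$$
Thus $s=\min\{h/2,\log(1+c\sqrt{\delta e^h/n})\}$ gives $\Delta\le\delta$ for a small absolute constant $c>0$. Finally, $\|u\|_\infty=s\lfloor(n-1)/2\rfloor\gtrsim sn$. ∎

## 5 Discussion

Reward collapse does not depend on strong concavity. Every regular utility collapses in mean, at a rate set by $A$. Uniform collapse can fail only if the utility is affine on some interval $[0,b]$. For the log-sigmoid utility, a wide range gives no exponential protection until it exceeds the number of completions.

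Some cases remain open. Theorem 1 is two-sided only for $\delta\ge\tau_n$. Below that threshold maximizers need not be unique, and for a strongly concave utility the bound (1) can be the better one. Theorem 3 covers every $\delta$ for the log-sigmoid class, but we have not optimized its constants. We do not determine the order of $\omega_\infty$ for singular utilities. Like the theorem of [1], all our results concern the training prompts and models that come close to the unrestricted optimum.

## Appendix A. Deferred proofs from Section 4

### A.1 Proof of Lemma 4.3

Each progression $s+a\mathbb Z$ meets $[0,1)$ in at most $K=\lceil1/a\rceil$ consecutive points. The least Dirichlet eigenvalue of a path with $K$ vertices is $c_K^2$, where $c_K=2\sin\frac{\pi}{2K+2}$. Hence
$$\sum_{j\in\mathbb Z}\big(f(s+(j+1)a)-f(s+ja)\big)^2\ge c_K^2\sum_{j\in\mathbb Z}f(s+ja)^2.$$
We have $c_1=\sqrt2>a$. For $K\ge2$, the inequality $\sin y\ge3y/\pi$ on $[0,\pi/6]$ gives $c_K\ge\frac3{K+1}\ge\frac1{K-1}>a$. Integrating over $s\in[0,a)$ proves the lemma. ∎

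### A.2 Proof of Lemma 4.4

Fix $s\in[0,1)$. Let $T=\{i:r_i>s\}$, and write $\{i:\hat r_i>s\}=\{1,\dots,q\}$. Let $\alpha$ count the indices $i>q$ in $T$, and let $\beta$ count the indices $i\le q$ outside $T$. Then $D(s)=\beta-\alpha$. Define
$$v=\#\{i<j:i\notin T,\ j\in T\},\qquad\chi=\#\{q<i<j:j\in T\}+\#\{i<j\le q:i\notin T\}.$$
The integrals of $\alpha+\beta$, $v$ and $\chi$ over $s\in[0,1)$ are $\|u\|_1$, $V$ and $X$, respectively.

The pairs counted by $\chi$ are of three kinds:

- the $\binom\alpha2$ pairs above $q$ with both indices in $T$;
- the $\binom\beta2$ pairs in $\{1,\dots,q\}$ with neither index in $T$;
- the pairs counted by $v$, except for the $\alpha\beta$ pairs with $i\le q<j$.

Therefore
$$\chi=\binom\alpha2+\binom\beta2+v-\alpha\beta,\qquad v\ge\alpha\beta.$$
It follows that
$$\alpha+\beta+2\chi=D(s)^2+2v\ge\alpha^2+\beta^2\ge\tfrac12(\alpha+\beta)^2.$$
Integration and the Cauchy–Schwarz inequality give the first assertion. Since $\alpha+\beta\ge|D(s)|$, the same identity gives $\chi\le v+\binom{|D(s)|}2$, and hence the second. ∎

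### A.3 Proof of Lemma 4.5

Since $\ell$ is continuous, a minimizer $\nu^*$ exists by weak compactness, and $\Phi$ is continuous. Moving $\nu^*$ toward the point mass at $s$ shows that $\Phi(s)\ge I^*$. As $\int\Phi\,d\nu^*=I^*$, equality holds on the support.

On a gap between two points of the support, $\Phi$ is convex. Outside the convex hull of the support, $\Phi$ does not increase as one moves away. So $\Phi\le I^*$ everywhere, and $\Phi$ is constant.

Extend $I$ to signed measures by the same double integral. Constancy of $\Phi$, the window representation, Lemma 4.3 and (2) give
$$I(\nu)-I^*=I(\nu-\nu^*)=n^{-2}\big\langle(N_\nu-N_{\nu^*})^2\big\rangle\ge A\|F_\nu-F^*\|_2^2.$$
This also proves uniqueness. ∎

### A.4 Proof of Lemma 4.6

The set $Z$ is the part of the support of $m$ that lies in $(0,1)$. Write $\Sigma$ for the support of $\nu^*$.

We first show that $\overline\Gamma\subseteq\Sigma$. The function $\ell$ is nonincreasing, and it is strictly decreasing near $0$. If $\min\Sigma>0$, this gives $\Phi(0)<\Phi(\min\Sigma)$, contrary to Lemma 4.5. Thus $0\in\Sigma$, and likewise $1\in\Sigma$.

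Next let $t_0\in\Sigma$ and $a\in Z$, and suppose that $s=t_0\pm a$ lies in $(0,1)\setminus\Sigma$. Choose $\eta>0$ with $[s-\eta,s+\eta]\subset(0,1)\setminus\Sigma$. Then
$$\Phi(s+\eta)+\Phi(s-\eta)-2\Phi(s)=\iint\big(\eta-\big|a'-|s-t|\big|\big)_+\,m(da')\,\nu^*(dt).$$
The integrand is positive near $(a',t)=(a,t_0)$, so the integral is positive. This contradicts the constancy of $\Phi$. Hence $\Sigma$ is closed under the allowed steps, and $\overline\Gamma\subseteq\Sigma$.

For the converse, call the components of $[0,1]\setminus\overline\Gamma$ *holes*. Let $J$ be a hole and $a\in Z\cup\{1\}$. The open interval $J\pm a$ contains no point of $\Gamma$. So it lies outside $[0,1]$ or inside a hole $J'$. In the latter case, translating $J'$ back shows that $J\pm a=J'$.

Define $\bar F$ by replacing $F^*$ on each hole by its mean over that hole. This function is nondecreasing. It agrees almost everywhere with the distribution function of a probability measure $\bar\nu$ supported on $\overline\Gamma$.

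Fix $a\in Z\cup\{1\}$. Any two intervals of the form $J$ or $J-a$, with $J$ a hole, are equal or disjoint. On each of them, $\bar F(\cdot+a)-\bar F$ is the mean of $F^*(\cdot+a)-F^*$. Elsewhere the two differences agree. By Jensen's inequality and (3), $I(\bar\nu)\le I^*$. Uniqueness gives $\bar\nu=\nu^*$, so $\Sigma\subseteq\overline\Gamma$. ∎

### A.5 Proof of Lemma 4.7

Let $f(y)=-\lambda'(y)=\sigma(-y)$, so that $\frac12e^{-y}\le f(y)\le e^{-y}$ for $y\ge0$. The derivative
$$\partial_kE(p)=\sum_{j>k}f(p_j-p_k)-\sum_{i<k}f(p_k-p_i)$$
is nonnegative if $p_k<L$ and nonpositive if $p_k>0$. For $s\in(0,L)$ that is not an entry of $p$, summing over $p_k<s$ gives
$$\sum_{p_i<s<p_j}f(p_j-p_i)=\sum_{k:\,p_k=0}\partial_kE(p)=:P>0.$$
This is the usual balance of forces across a cut. Define
$$P_-(s)=\sum_{p_i<s}e^{p_i-s},\qquad P_+(s)=\sum_{p_j>s}e^{s-p_j},\qquad Q=1+2\sqrt P.$$
The bounds on $f$ give
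$$P\le P_-(s)P_+(s)\le2P. \tag{12}$$

Consider a nonzero gap $p_k<p_{k+1}$. The condition $\partial_kE(p)\ge0$ implies $P_-(p_k+)-1\le2P_+(p_k+)$. Multiplying by $P_-(p_k+)$ and using (12), we get $1\le P_-(p_k+)\le Q$. By symmetry, $1\le P_+(p_{k+1}-)\le Q$. In particular, $P_\pm\le Q$ throughout. Inside the gap,
$$P_-(s)P_+(s)=P_-(p_k+)\,P_+(p_{k+1}-)\,e^{-(p_{k+1}-p_k)},$$
and hence
$$\log\frac1{2P}\le p_{k+1}-p_k\le\log\frac{Q^2}P. \tag{13}$$

Next, $\frac14(P_-+P_+)\le W\le P_-+P_+$. By (12) and continuity,
$$\tfrac12\sqrt P\le W\le2Q\quad\text{on }[0,L]. \tag{14}$$
The function $G(s)=\sum_j\sigma(s-p_j)$ has derivative $W$ and satisfies $G(p_k)=k-\frac12+\partial_kE(p)$. So $G$ increases by at most $1$ across a nonzero gap. By (14), every gap is at most $2/\sqrt P$, and therefore so is the mean gap $h$. Since $L\ge2$, we also have
$$2QL\ge G(L)-G(0)\ge n\big(\sigma(1)-\tfrac12\big).$$
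Together these give
$$\sqrt P\le2/h,\qquad Q\gtrsim1/h. \tag{15}$$

Suppose $P<\frac14$. Then $Q<2$. The entries of $p$ are distinct, because a repeated entry would make a one-sided limit of $P_-$ or $P_+$ at least $2$. By (13), all gaps and their mean $h$ lie in $[\log\frac1{2P},\log\frac4P]$, an interval of length $\log8<3$.

If $h>8$, then (15) gives $P<\frac14$, which proves (b).

If $h\le8$, then either $P\ge\frac14$ or $\log\frac1{2P}\le h\le8$. In both cases $P\ge\frac12e^{-8}$, so (15) gives $Q\asymp\sqrt P\asymp1/h$. The bounds on the gaps and on $W$ follow. Finally, $b=P_+(L-)$ lies in $[P/Q,Q]$ by (12). This proves (a). ∎

## Appendix B. The discretization term is necessary

Let $U(z)=\min\{z,1/K\}$, so that $m$ is the unit mass at $1/K$. For $s\in[-1/K,0)$, the $K+1$ windows $(s+i/K,s+(i+1)/K]$, $0\le i\le K$, are disjoint and cover $[0,1]$. By (3),
$$H(r)=\int_{-1/K}^0\sum_{i=0}^K\binom{N_r(s+i/K,\,1/K)}2\,ds.$$
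The counts sum to $n$, so the integrand is smallest when they differ by at most one. Each window contains exactly one of the sites $0,1/K,\dots,1$. Consequently, any nonincreasing vector whose entries lie at these sites, with multiplicities differing by at most one, is a maximizer.

Let $j=\lfloor(K+1)/2\rfloor$, and take $n>K$ with $n\equiv j\pmod{K+1}$. Place the $j$ surplus entries either at the lowest $j$ sites or at the highest $j$ sites. The coordinate sums of these two maximizers differ by $j(K+1-j)/K\ge K/4$. One of them is therefore at $\ell^1$ distance at least $K/8$ from $\hat r$, and $\omega_1(0)\ge K/(8n)$. ∎
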